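# Egalitarian Preference Aggregation from Random Comparisons Using a Bounded Committee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huelsman and Truszczyński proposed aggregating preferences over a combinatorial domain by learning, from examples, a model that best satisfies the worst-off agent. We study how many examples this requires. Suppose that $\ell$ agents hold arbitrary total preorders and compare alternatives drawn independently from one known distribution, in which no alternative has probability above about $\varepsilon^2/\log\ell$. We learn a single transitive order whose egalitarian welfare is within $\varepsilon$ of the best model in any given language of dimension $d$. Each agent supplies $O(\varepsilon^{-2}\log\ell)$ examples, and only a committee of $2^{\tilde O(1/\varepsilon)}$ agents supplies a further $O(d/\varepsilon^2)$ each. The committee bound does not depend on the number of agents, the language or the domain. The learned order need not belong to the language, and we do not bound running time. The exponent is optimal up to logarithmic factors: for small $\varepsilon$ and $d\ge1/\varepsilon$, a language of ranking preference formulas forces every learner to use $\Omega(d\min\{\ell,2^{\Omega(1/\varepsilon)}\}/\varepsilon^2)$ examples under the uniform distribution.

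## 1 INTRODUCTION

A company wants one standing list of laptop configurations, so that it can always order the best configuration in stock. With thirty binary options there are about a billion configurations, and no employee can rank them. Any employee can, however, compare two of them. The company therefore shows random pairs to its employees and looks for a list that serves the least satisfied employee as well as possible. How many questions must it ask, and of whom?

This is the approach to aggregation proposed by Huelsman and Truszczyński [12]. They fit a compact model to uniformly random comparisons, taking equally many from each agent. Their method assumes nothing about how the agents represent their preferences. They found that the maximin score fell by about 0.2 on held-out examples, and noted that nothing guaranteed that a learned model would reflect the agents' wider preferences.

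The standard remedy is to take about $d/\varepsilon^2$ examples from each of the $\ell$ agents, where $d$ is the dimension of the preference language and $\varepsilon$ is the tolerated loss of welfare. Every agent then pays for the full complexity of the language. Work on multi-distribution learning reduces the total to $\tilde O((d+\ell)/\varepsilon^2)$ [11, 20], but its output is a *lottery* over models. Every model in a fair lottery may be very unfair to someone, and consulting the lottery separately for each pair can produce cycles. Neither gives the company its list.

We determine the cost of a single order when all agents compare alternatives drawn independently from a common, known distribution with small point masses. The uniform distribution on a large combinatorial domain is the main example. For small $\varepsilon$, $\ell\ge12$ and $d\ge1/\varepsilon$, the worst-case number of examples lies between constant multiples of

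$$\frac{d\cdot\min\{\ell,\ 2^{\Omega(1/\varepsilon)}\}+\ell}{\varepsilon^2}\qquad\text{and}\qquad\frac{d\cdot\min\{\ell,\ 2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}\}+\ell\log\ell}{\varepsilon^2}.$$

The upper bound, Theorem 3, is our main result. However large and diverse the group is, only a bounded number of agents need to be questioned at length, and the effort of all the others is independent of the language. The lower bound, Theorem 1, shows that this number must be exponential in $1/\varepsilon$. The same order of growth answers a purely structural question: how large a committee is needed to determine the egalitarian value of the whole group?

The next section gives the definitions. The third section proves the lower bounds. The fourth describes our algorithm, and the fifth proves its guarantees and extends them to unknown distributions and other welfare functions. The sixth section discusses related work, and the last lists open questions.

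## 2 BACKGROUND

A *combinatorial domain* $\Omega$ is a product of finitely many finite attribute domains. A *ranking* is a total preorder on $\Omega$. We write $O(x,y)\in\{\succ,\approx,\prec\}$ for the relation that a ranking $O$ assigns to a pair. An integer-valued map on $\Omega$ is identified with the ranking in which smaller values are better, and $\operatorname{cmp}(r,r')$ denotes the corresponding relation between two integers. We write $\log$ for $\log_2$.

A *ranking preference formula* (RPF) [12] is a tuple of propositional formulas whose atoms say that an attribute has a given value. An alternative is ranked by the first formula it satisfies, and is ranked last if it satisfies none.

A *language* $\mathcal L$ is any nonempty set of rankings. Its *dimension* is the VC dimension of the sets $\{(x,y):x\succ_h y\}$, $h\in\mathcal L$, and is at most $\log|\mathcal L|$. For instance, consider RPFs with $k$ formulas, each having $i$ products of $j$ literals. Over $a$ atoms, they have dimension at most $ijk\log(2a)$.

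Let $D$ be a distribution on $\Omega$. We discard alternatives of probability zero and put $\tau=\max_xD(x)$. For independent $x,y\sim D$, let
$$\operatorname{agr}(O,O')=\Pr[O(x,y)=O'(x,y)].$$
Agent $i$ holds an arbitrary ranking $O_i$, and her *satisfaction* with $O$ is $s_i(O)=\operatorname{agr}(O_i,O)$. An *example* from agent $i$ is a triple $(x,y,O_i(x,y))$ with independent $x,y\sim D$. A learner adaptively chooses which agent supplies each example, but does not choose the pair.

**Problem 1 (Egalitarian learning).** *Given $D$, a language $\mathcal L$ of dimension at most $d$, where $d\ge1$, and $\varepsilon,\delta\in(0,1/2]$, use examples from $\ell$ agents to find, with probability at least $1-\delta$, a ranking $O$ such that*
$$\min_i s_i(O)\ \ge\ \mathrm{OPT}-\varepsilon,\qquad\text{where }\ \mathrm{OPT}=\max_{h\in\mathcal L}\min_i s_i(h).$$

The output need not lie in $\mathcal L$. For a set $S$ of agents, let $\operatorname{val}(S)=\max_O\min_{i\in S}s_i(O)$, where $O$ ranges over all rankings, and let $\operatorname{val}(\emptyset)=1$.

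**Problem 2 (Committee).** *Find a small set $S$ of agents with $\operatorname{val}(S)\le\operatorname{val}(\{1,\dots,\ell\})+\varepsilon$.*

We use three standard facts.

* **Uniform convergence** [18]. With probability $1-\delta$, a sample of $O(\eta^{-2}(d+\log(1/\delta)))$ examples from agent $i$ estimates $s_i(h)$ within $\eta$ for all $h\in\mathcal L$. This applies because the indicator of agreement is a signed sum of five indicators, each from a class of VC dimension at most $d$.
* **McDiarmid's inequality** [15]. If $X$ is a function of independent variables and the $j$th can change it by at most $c_j$, then $\Pr[|X-\mathbb EX|\ge u]\le2\exp(-2u^2/\sum_jc_j^2)$.
* **Pinsker's inequality.** Relative entropy, in nats, and total variation distance satisfy $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

## 3 COMPLEXITY

We build a group in which every ranking disappoints someone, although removing any one of exponentially many agents resolves the conflict. We then give one of these agents a hidden taste through which she can be compensated. A learner has to find out who she is.

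Let $g$ be even with $2\le g\le10^{-8}/\varepsilon$. The domain has the attributes
$$\mathit{half}\in\{0,1\},\quad \mathit{block}\in[2g],\quad \mathit{type}\in\mathbb Z_4,\quad \mathit{sign}\in\{\pm1\},\quad \mathit{row},\mathit{col}\in[r],\quad \mathit{filler}\in[N],$$
and $D$ is uniform. The block $B_0$ consists of the alternatives with $\mathit{half}=0$. For $j\ge1$, the block $B_j$ consists of those with $\mathit{half}=1$ and $\mathit{block}=j$. It splits by type into four cells $B_{j,a}$, each of probability $1/(16g)$.

Fix $\xi\in\{0,1/\sqrt3\}$ and put
$$A=(1-\xi)^2>1/6,\qquad \sigma=8192000\,g\varepsilon/A<1,\qquad\beta=1000\varepsilon.$$
An agent is described by a vector $\gamma\in[-1,1]^{2g}$, which determines the weights
$$w_{j,0}=w_{j,2}=1,\qquad w_{j,1}=\max(-\gamma_j,0),\qquad w_{j,3}=\max(\gamma_j,0).$$

Her ranking is drawn at random, independently of other agents. She ranks the blocks as $B_1\succ\dots\succ B_{2g}\succ B_0$. Each alternative is independently *idle* with probability $\xi$, and the idle alternatives of a block are tied at its bottom. The others receive independent keys and are sorted lexicographically within their block, smaller keys first. The last entry $\zeta$ of every key is uniform in $[0,1]$.

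* In $B_j$, $j\ge1$, the key is $(t,\mathit{level},\zeta)$ with $t$ uniform in $\{0,1,2,3\}$. An alternative of type $t+1$ gets level 3. An alternative of type $t$ gets level 2 with probability $\sigma w_{j,t}$. In all other cases the level is uniform in $\{1,4\}$.
* In $B_0$ the key is $(\mathit{level},\zeta)$ with level in $\{1,2\}$. For an *ordinary* agent the level is uniform. For an agent with *taste* $f:\Omega\to\{\pm1\}$ it is 1 with probability $(1+\beta f(x))/2$.

All tastes have the form $f=\mathit{sign}\cdot\alpha(\mathit{row})\cdot\alpha'(\mathit{col})$ with $\alpha,\alpha'\in\{\pm1\}^r$.

Consider two distinct non-idle alternatives of one block. If $x\in B_{j,a}$ and $y\in B_{j,a+1}$, their comparison is a fair coin unless both draw $t=a$ and $x$ gets level 2. Hence $\Pr[x\succ y]=1/2+\sigma w_{j,a}/32$. For an agent with taste $f$, if $x,y\in B_0$, $f(x)=1$ and $f(y)=-1$, then $\Pr[x\succ y]=1/2+\beta/2$. Apart from these pairs and their reversals, all comparisons are fair.

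For a fixed ranking $O$, let $p_{j,a}=\Pr[x\succ_Oy]+\frac12\Pr[x\approx_Oy]$ for uniform $x\in B_{j,a}$ and $y\in B_{j,a+1}$, and let
$$G_\gamma(O)=\sum_{j,a}w_{j,a}(2p_{j,a}-1).$$
Since $2(16g)^{-2}A\sigma/32=2000\varepsilon/g$, the expected satisfaction of an ordinary agent is
$$\bar s(O)=\mu(O)+2000\,\varepsilon\,G_\gamma(O)/g.\tag{1}$$
Here $\mu(O)$ is the value obtained when all the comparisons above are fair, and it is the same for all agents.

In that fair case, a pair within a block is tied with probability $\xi^2$ and has each strict relation with probability $(1-\xi^2)/2$. For $\xi=1/\sqrt3$ these probabilities coincide. Thus $\mu$ attains its maximum $\mu^*$ whenever $O$ respects the block order and, if $\xi=0$, has no ties. A taste $f$ adds a term to (1). That term is $A\beta/16>10\varepsilon$ when $O$ ranks $f=1$ above $f=-1$ in $B_0$.

For $z\in\{\pm1\}^{2g}$, define a model $h_{z,f}$ that respects the block order. It orders the cells of $B_j$ as $0,1,2,3$ if $z_j=1$ and as $2,3,0,1$ if $z_j=-1$. It ranks $f=1$ above $f=-1$ in $B_0$. If $\xi=0$, its remaining ties are broken in a fixed way. Then $G_\gamma(h_{z,f})=4g-\langle\gamma,z\rangle$. Put $K=2^g$ and $v^*=\mu^*+7920\varepsilon$.

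**Proposition 1.** *There is a family of at most $3K$ vectors $\gamma$, including $K$ "main" vectors $\gamma^c$ indexed by words $c\in\{\pm1\}^{2g}$, such that:*

*(a) for every ranking $O$, some vector in the family gives an ordinary agent $\bar s(O)\le v^*-2\varepsilon$;*

*(b) $h_{c,f}$ gives $\bar s\ge v^*$ to every ordinary agent whose vector is $0$ or is a member of the family other than $\gamma^c$, and also to an agent with vector $\gamma^c$ and taste $f$.*

*Proof.* (One block) Draw one alternative $x_a$ from each cell of $B_j$, independently, and break ties in $O$ with independent uniform keys. The four events "$x_a$ is above $x_{a+1}$" cannot all hold, and those for $a=1$ and $a=3$ are independent. Therefore
$$p_{j,1}\,p_{j,3}\le\Delta:=(1-p_{j,0})+(1-p_{j,2}).$$
Set $z_j=1$ if $p_{j,3}\le p_{j,1}$, and $z_j=-1$ otherwise. If $\gamma_jz_j>0$, the contribution of the block to $G_\gamma(O)$ is at most
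$$2-2\Delta+|\gamma_j|(2\sqrt\Delta-1)\le2-|\gamma_j|+\gamma_j^2/2.$$
Otherwise it is at most $2+|\gamma_j|$. So $O$ determines a word $z$ such that, for all $\gamma$,
$$G_\gamma(O)\le4g-\langle\gamma,z\rangle+\|\gamma\|_2^2/2.\tag{2}$$

(The family) A Hamming ball of radius $g/10$ in $\{\pm1\}^g$ has at most $2^{g/2}$ words. A greedy choice therefore gives a code $\mathcal C$ of $2^{g/2}$ words with pairwise inner products at most $0.8g$. The main vectors are $\gamma^c=c/45$ for $c\in\mathcal C\times\mathcal C$. Call $u\in\{\pm1\}^g$ *remote* if its inner product with every codeword is at most $0.95g$. For each remote $u$, add the vectors $\frac4{95}(u,0)$ and $\frac4{95}(0,u)$.

(Part a) If one half of $z$ is remote, the corresponding vector has
$$\langle\gamma,z\rangle-\|\gamma\|_2^2/2=\left(\tfrac4{95}-\tfrac8{9025}\right)g>0.041g.$$
Otherwise some $c\in\mathcal C\times\mathcal C$ has $\langle c,z\rangle>1.9g$, and for $\gamma^c$ the same quantity exceeds $(\frac{1.9}{45}-\frac1{2025})g>0.041g$. By (1) and (2), $\bar s(O)\le\mu^*+7918\varepsilon$.

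(Part b) Every $\gamma\ne\gamma^c$ under consideration has $\langle\gamma,c\rangle\le0.04g$, which gives $\bar s\ge v^*$. Also $\langle\gamma^c,c\rangle=0.04g+g/225$. The excess costs less than $9\varepsilon$, and the taste returns more than $10\varepsilon$. □

In the *idealized experiment*, an example reveals the idleness and keys of both alternatives, and these are drawn afresh each time.

**Proposition 2.** *Let $n_0=\lfloor r/(20\beta^2)\rfloor$. In the idealized experiment, $n_0$ examples from an agent with a uniformly random taste are within total variation distance $0.04$ of $n_0$ examples from an ordinary agent with the same vector.*

*Proof.* Given $f$, the likelihood ratio of one observed alternative is $1+\beta f(x)Y$. Here $Y=1$ or $-1$ if $x\in B_0$ is non-idle with level 1 or 2, respectively, and $Y=0$ otherwise. For an ordinary agent, $\mathbb E[Y\mid x]=0$, and $Y$ is independent of the row and column. Let $\rho=\mathbb EY^2\le1$. Taking two independent tastes, the $\chi^2$ divergence satisfies
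$$1+\chi^2=\mathbb E\,(1+\beta^2\rho\,UU'/r^2)^{2n_0}\le\mathbb E\exp(2n_0\beta^2\rho\,UU'/r^2),$$
where $U,U'$ are independent sums of $r$ random signs. Since $\mathbb Ee^{\lambda U'}\le e^{\lambda^2r/2}$, the right side is at most $\mathbb E\exp(U^2/(200r))\le(1-1/100)^{-1/2}$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}<0.04$. □

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\le c_0$, $\ell\ge12$ and $d\ge\min\{60\log\ell,1/\varepsilon\}$. There are arbitrarily large combinatorial domains, and languages of at most $2^d$ RPFs, for which every learner solving Problem 1 with uniform $D$ and $\delta=1/3$ uses, in the worst case, at least*
$$c_0\,\big(d\min\{\ell,2^{c_0/\varepsilon}\}+\ell\big)/\varepsilon^2$$
*examples. Each RPF is in disjunctive normal form and has at most $d$ literals in all. Without the bound on literals, the same holds with all agents and models being total orders.*

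*Proof.* It suffices to prove the two terms separately.

(First term) Take the largest even $g$ with $3\cdot2^g\le\ell$ and $g\le10^{-8}/\varepsilon$, and let $r=\lfloor d/8\rfloor$. Then $K\ge\min\{\ell,2^{10^{-8}/\varepsilon}\}/12$ and $d\ge60g$. Use one agent for each vector of Proposition 1, and pad the group with agents having $\gamma=0$. The language consists of the models $h_{c,f}$, of which there are at most $2^{g+2r}\le2^d$.

For $\xi=0$, all agents and models are total orders. For $\xi=1/\sqrt3$, the model $h_{c,f}$ is an RPF with one product of three literals for each cell, followed by one formula for $f=1$. That formula has a product for each of the four values of $(\alpha(\mathit{row}),\alpha'(\mathit{col}))$, which fixes the sign and excludes the unsuitable rows and columns. In all there are $24g+4r+4\le d$ literals.

Suppose a learner uses at most $Kn_0/10$ examples. First run it in the idealized experiment with all agents ordinary. By Proposition 1(a), its output has a *victim* with $\bar s\le v^*-2\varepsilon$. Choose a main agent $c$ uniformly and independently of this run. She supplies more than $n_0$ examples with probability at most $0.1$, and she is the victim with probability at most $1/K\le1/4$.

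Now give agent $c$ a random taste $f$. By Proposition 2, the two runs can be coupled so that their outputs differ with probability at most $0.14$. With probability at least $0.61$, the second run therefore gives some ordinary agent $\bar s\le v^*-2\varepsilon$, while $h_{c,f}$ gives everyone $\bar s\ge v^*$.

In the actual experiment each agent's keys are drawn only once. Let $N\to\infty$ with the other parameters fixed. The actual and idealized experiments coincide unless some alternative is drawn twice, which has probability $o(1)$. Conditional on $c$, $f$ and the run, the keys of unobserved alternatives remain independent, and each alternative affects $s_i$ by at most $2/|\Omega|$. By McDiarmid's inequality, with probability $1-o(1)$ we have $s_i=\bar s_i+o(1)$ for all $i$, both at the output and at $h_{c,f}$. These estimates are uniform over learners. For large $N$ the learner thus fails with probability at least $0.6$, and by averaging it does so on some fixed profile. Since $n_0=\Theta(d/\varepsilon^2)$, the first term follows.

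(Second term) Use only the attributes $\mathit{half}$, $\mathit{sign}$ and $\mathit{filler}$, and treat both halves as blocks like $B_0$. Every agent but one has taste $\mathit{sign}$ on the first block and no taste on the second. One random agent has no taste on the first block and a random taste $\pm\mathit{sign}$ on the second. The language has two models, which sort the first block by $\mathit{sign}$ and the second by $\mathit{sign}$ or $-\mathit{sign}$.

One of these models gives everyone $\bar s>\mu^*+10\varepsilon$. Any fixed ranking gives the exceptional agent $\bar s\le\mu^*$ for one of her two tastes, since reversing the taste negates its contribution. One example distinguishes her from the others by $\chi^2$ divergence $O(\beta^2)$, so some $n_1=\Theta(\beta^{-2})$ examples give total variation distance at most $0.04$. By the same coupling, a learner with $\ell n_1/10$ examples fails with probability at least $0.5-0.14-o(1)>1/3$. □

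Enlarging a language can only raise OPT. The bound therefore also holds for the language of *all* RPFs in disjunctive normal form with at most $d$ literals on these domains.

**Theorem 2.** *For all sufficiently small $\varepsilon$ there are profiles of total orders, with uniform $D$, in which every solution of Problem 2 has $2^{\Omega(1/\varepsilon)}$ members. The number of agents depends only on $\varepsilon$, and the domain can be arbitrarily large.*

*Proof.* Take $\xi=0$, the largest even $g\le10^{-8}/\varepsilon$, and any fixed $r$ and $f$. For each vector of Proposition 1, draw $J=\lceil16/\varepsilon^2\rceil$ ordinary agents. For a pair $(x,y)$, consider the total variation distance between the empirical distribution of their $J$ answers and its expectation. Its average over pairs has expectation at most $\frac12\sqrt{3/J}<\varepsilon/4$, so it is at most $\varepsilon/2$ with probability at least $1/2$. With probability $1-o(1)$ as $N\to\infty$, each of the $J$ agents also has $s(h_{c,f})\ge\bar s(h_{c,f})-\varepsilon/4$ for all $c$. For each vector, fix agents with both properties.

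For every ranking, the mean satisfaction of the agents sharing a vector is within $\varepsilon/2$ of $\bar s$. By Proposition 1(a), the whole group has value at most $v^*-3\varepsilon/2$. A set of fewer than $K$ agents contains no agent with vector $\gamma^c$, for some $c$. By Proposition 1(b), its value is at least $v^*-\varepsilon/4$. □

## 4 ALGORITHM

The obstacle in Section 3 is that some lotteries cannot be imitated by a single ranking. We show that every lottery becomes imitable after a bounded reweighting, and that the reweighting needs no information about the agents.

Put $\eta=\varepsilon/16$. Let $m=2^b$ be the least power of two that is at least $4/\eta$, let $R=\{0,\dots,m-1\}$, and set
$$L=\frac{2(b^2+1)}\eta,\qquad\Lambda=L\ln(m+1)=O\!\left(\frac{\log^3(1/\varepsilon)}\varepsilon\right).$$

**Proposition 3.** *For every ranking $h$ there is a map $q_h:\Omega\to R$ such that $x\succeq_hy$ implies $q_h(x)\le q_h(y)$, and $\operatorname{agr}(h,q_h)\ge1-\eta$.*

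*Proof.* Let $u(x)=D\{y:y\succ_hx\}+\frac12D\{y:y\approx_hx\}$ and $q_h(x)=\lfloor mu(x)\rfloor$. The two rankings differ only on strict pairs that $q_h$ ties. Fix $x$, and let $Y$ be the set of $y\prec_hx$ with $q_h(y)=q_h(x)$. If $y^*$ is a worst member of $Y$, then $D(Y)/2\le u(y^*)-u(x)<1/m$. The probability of disagreement is thus at most $4/m\le\eta$. □

A *lottery* is a probability distribution on $\mathcal L$. For $U\subseteq\Omega\times R$, put $M_U(h)=\Pr_x[(x,q_h(x))\in U]$. Call a lottery $P$ *concentrated* if there is a measure $\nu$ of total mass 2 on $\Omega\times R$ such that
$$\operatorname{Var}_{h\sim P}M_U(h)\le\nu(U)/L\qquad\text{for all }U.$$

**Proposition 4.** *For every lottery $P$ there is a function $\theta:\Omega\times R\to[0,1]$ such that the lottery $P'(h)\propto P(h)\,\omega(h)$ is concentrated, where*
$$\omega(h)=\exp\big(-\Lambda\,\mathbb E_x[1-\theta(x,q_h(x))]\big)\in[e^{-\Lambda},1].$$

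*Proof.* For $a:\Omega\times R\to\mathbb R$, define
$$F(a)=\ln\mathbb E_{h\sim P}\exp\big(L\,\mathbb E_xa(x,q_h(x))\big)-\frac Lm\,\mathbb E_x\sum_{r\in R}\big(e^{a(x,r)}-a(x,r)\big).$$
The first term is at most $L\,\mathbb E_x\sum_r\max(a(x,r),0)$. The function $\max(t,0)-(e^t-t)/m$ tends to $-\infty$ as $|t|\to\infty$. Hence $F$ attains a maximum at some $a$. Let $P'(h)\propto P(h)\exp(L\,\mathbb E_xa(x,q_h(x)))$.

The partial derivatives vanish at $a$, which gives
$$e^{a(x,r)}=1+m\Pr_{h\sim P'}[q_h(x)=r].$$
So $\theta=a/\ln(m+1)$ takes values in $[0,1]$, and $P'$ has the stated form. Also, $\nu(x,r)=D(x)e^{a(x,r)}/m$ has total mass 2. The second derivative of $F$ at $a$ in the direction $\mathbf 1_U$ is $L^2\operatorname{Var}_{P'}M_U-L\nu(U)$, and at a maximum it is at most zero. □

We will let each alternative take its rank from its own draw of the lottery. This always yields a transitive order. To analyze it, define
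$$I_O(P)=\Pr\big[O(x,y)=\operatorname{cmp}(q_h(x),q_{h'}(y))\big],$$
where $x,y\sim D$ and $h,h'\sim P$ are all independent.

**Proposition 5.** *If $P$ is concentrated, then every ranking $O$ satisfies*
$$\big|\,\mathbb E_{h\sim P}\operatorname{agr}(O,q_h)-I_O(P)\,\big|\le3\eta.$$

*Proof.* Replacing $O$ by $p=q_O$ changes each of the two quantities by at most $\eta$. It remains to bound their difference for $p$ by $\eta$.

Write the members of $R$ as strings of $b$ bits. For strings $\pi,\pi'$ of length less than $b$ and a bit $t$, let
$$U^t_{\pi,\pi'}=\{(x,r):p(x)\text{ begins with }\pi t\text{ and }r\text{ begins with }\pi't\}.$$
For strings of length $b$, let $U_{\pi,\pi'}=\{(x,r):p(x)=\pi,\ r=\pi'\}$. Two numbers are compared at the first bit where they differ. Hence the set of pairs $((x,r),(y,r'))$ with $\operatorname{cmp}(p(x),p(y))=\operatorname{cmp}(r,r')$ is the disjoint union of all the products
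$$U^0_{\pi,\pi'}\times U^1_{\pi,\pi'},\qquad U^1_{\pi,\pi'}\times U^0_{\pi,\pi'},\qquad U_{\pi,\pi'}\times U_{\pi,\pi'}.$$

A product $U\times U'$ contributes $\mathbb E[M_UM_{U'}]$ to the first quantity and $\mathbb EM_U\,\mathbb EM_{U'}$ to the second. The difference is therefore
$$\sum2\operatorname{Cov}\big(M_{U^0_{\pi,\pi'}},M_{U^1_{\pi,\pi'}}\big)+\sum\operatorname{Var}M_{U_{\pi,\pi'}}.$$
Its absolute value is at most the sum of $\operatorname{Var}M_U\le\nu(U)/L$ over all the sets $U$ just defined. A point $(x,r)$ lies in at most one set of the first kind for each pair of lengths, and in one set of the second kind. The sum is thus at most $2(b^2+1)/L=\eta$. □

The next step is the only one that needs small point masses. For a sufficiently large absolute constant $C_0$, we assume
$$\tau\le\frac{\varepsilon^2}{C_0\log(\ell/\delta)}.\tag{3}$$
For the uniform distribution on $n$ binary attributes, this reads $2^n\ge C_0\varepsilon^{-2}\log(\ell/\delta)$.

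**Proposition 6.** *Assume (3). From any lottery $P$, and without any examples, one can draw a map $\tilde q:\Omega\to R$ such that, with probability at least $1-\delta/4$, every agent has $s_i(\tilde q)\ge I_{O_i}(P)-3\eta$. The map is described by $O(\varepsilon^{-3})$ members of $\mathcal L$ and $O((\varepsilon^{-4}+\log(\ell/\delta))\log|\Omega|)$ further bits.*

*Proof.* (Sparsification) Let $k$ be the least power of two that is at least $m/\eta^2$, and draw $h_1,\dots,h_k$ from $P$. For each $x$, the empirical distribution of the values $q_{h_j}(x)$ has expected total variation distance at most $\frac12\sqrt{m/k}\le\eta/2$ from the law of $q_h(x)$. Fix a draw for which the average of this distance over $x\sim D$ is at most $\eta/2$, and let $\hat P$ be the uniform lottery on it. Since $I_O$ depends only on these laws, $|I_O(\hat P)-I_O(P)|\le\eta$ for all $O$.

(Hashing) Choose $\kappa:\Omega\to[k]$ at random and put $\tilde q(x)=q_{h_{\kappa(x)}}(x)$. Suppose first that the values of $\kappa$ are independent and uniform. Then
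$$|\mathbb Es_i(\tilde q)-I_{O_i}(\hat P)|\le\Pr[x=y]\le\tau\le\eta.$$
Let $X=s_i(\tilde q)-\mathbb Es_i(\tilde q)$. Changing $\kappa(x)$ changes $X$ by at most $2D(x)$, so $\Pr[|X|\ge u]\le2e^{-u^2/(2\tau)}$. Integrating gives $\mathbb EX^{2t}\le2(2\tau t)^t$. Take $t=\lceil\ln(8\ell/\delta)\rceil$. By (3) and Markov's inequality,
$$\Pr[|X|>\eta]\le2(2\tau t/\eta^2)^t\le2e^{-t}\le\delta/(4\ell).$$
A union bound over the agents gives the guarantee.

(Description) Each term of $X^{2t}$ involves at most $4t$ values of $\kappa$, so $4t$-wise independence suffices. It is provided by $\log k$ bits of a random polynomial of degree less than $4t$ over the smallest binary field with at least $\max(|\Omega|,k)$ elements. By (3), $\log k=O(\log|\Omega|)$. Each $q_{h_j}$ is specified by $h_j$ and a worst alternative of each of its nonempty levels. □

It remains to find a concentrated lottery that is good for everyone. A *probe* is a list $X=(x,y,x_1,\dots,x_J)$ of independent draws from $D$, where $J$ is Poisson with mean $\Lambda$. For a lottery $P$, let $Z_P$ be the law of $(X,q_h(X))$, where $h\sim P$ is independent of $X$ and $q_h$ is applied entrywise. Define the conditional entropy, in nats,
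$$\Phi(P)=H(q_h(X)\mid X)\in[0,(\Lambda+2)\ln m].$$
This is a continuous function of $P$, and it involves no examples.

The algorithm first takes a small *audit* sample from every agent, which it reuses throughout. To *interview* agent $i$ is to take a separate, large sample and compute estimates $\hat s_i(h)$ for all $h\in\mathcal L$. Start with the committee $S=\emptyset$ and the target $v=1$. Choices in steps 1–3 are made by fixed rules.

1. Let $V=\{h\in\mathcal L:\hat s_i(h)\ge v\text{ for all }i\in S\}$. If $V$ is empty, lower $v$ by $\eta$ and repeat this step.
2. Let $P$ maximize $\Phi$ among lotteries on $V$, and let $P'$ be its reweighting from Proposition 4.
3. For each $j\notin S$, estimate $\mathbb E_{h\sim P'}s_j(h)$ on her audit sample. If some estimate is below $v-5\eta$, interview the first such agent, add her to $S$, and return to step 1.
4. Otherwise output the map obtained from $P'$ by Proposition 6.

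## 5 RESULTS AND DISCUSSION

We first show that each interview forces a definite drop in entropy. Let
$$T(\varepsilon)=\Big(\frac1\eta+2\Big)\Big(1+\frac{(\Lambda+2)\,e^{2\Lambda}\ln m}{\eta^2}\Big)=2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}.$$

**Proposition 7.** *Suppose every estimate used by the algorithm has error at most $\eta$. Then step 2 is executed at most $T(\varepsilon)$ times. At termination, $v\ge\mathrm{OPT}-2\eta$, and every agent has $\mathbb E_{h\sim P'}s_i(q_h)\ge v-7\eta$.*

*Proof.* (Quality) An optimal model belongs to $V$ whenever $v\le\mathrm{OPT}-\eta$. Hence $v\ge\mathrm{OPT}-2\eta$ throughout. At termination, $\mathbb E_{P'}s_i(h)$ is at least $v-6\eta$ for $i\notin S$, by step 3. It is at least $v-\eta$ for $i\in S$, because $P'$ is supported on $V$. Passing from $h$ to $q_h$ costs at most $\eta$.

(Progress) Since $V$ is nonempty when $v\le0$, the target takes at most $1/\eta+2$ values. Consider two consecutive executions of step 2 with the same target. Let them choose the maximizers $P$ on $V$ and $Q$ on $V'\subseteq V$, and let $j$ be the agent interviewed between them. Put $u=v-2\eta$. Her audit estimate was below $v-5\eta$, so $0<u<1$ and
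$$\mathbb E_{h\sim P'}s_j(q_h)<u-\eta.$$
On the other hand, $s_j(q_h)\ge u$ for every $h\in V'$.

Let $\theta$ and $\omega$ be the functions used to reweight $P$, and consider
$$G=\Big(\mathbf 1\big[O_j(x,y)=\operatorname{cmp}(q_h(x),q_h(y))\big]-u\Big)\prod_{t=1}^J\theta(x_t,q_h(x_t)).$$
This is a function of $(X,q_h(X))$ with values in $[-u,1-u]$. The Poisson identity $\mathbb E\rho^J=e^{-\Lambda(1-\rho)}$ gives
$$\mathbb E[G\mid h]=(s_j(q_h)-u)\,\omega(h).$$
Under $Q$ the mean of $G$ is therefore nonnegative. Under $P$ it is
$$\mathbb E_P[\omega]\cdot\big(\mathbb E_{P'}s_j(q_h)-u\big)\le-\eta e^{-\Lambda}.$$
The range of $G$ has length at most one, so $\mathrm{TV}(Z_P,Z_Q)\ge\eta e^{-\Lambda}$.

The lottery $\bar P=(P+Q)/2$ is supported on $V$, so $\Phi(\bar P)\le\Phi(P)$. By Pinsker's inequality,
$$\Phi(\bar P)-\frac{\Phi(P)+\Phi(Q)}2=\frac{\mathrm{KL}(Z_P\|Z_{\bar P})+\mathrm{KL}(Z_Q\|Z_{\bar P})}2\ge\frac{\mathrm{TV}(Z_P,Z_Q)^2}2.$$
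It follows that $\Phi(Q)\le\Phi(P)-\eta^2e^{-2\Lambda}$. Since $0\le\Phi\le(\Lambda+2)\ln m$, the bound on the number of executions follows. □

**Theorem 3.** *Assume (3). For every language of dimension at most $d$, Problem 1 is solved by a learner that takes $O(\varepsilon^{-2}\log(\ell/\delta))$ examples from each agent, and a further $O(\varepsilon^{-2}(d+\log(\ell/\delta)))$ from each of at most $T(\varepsilon)$ agents. In all it uses*
$$O\!\left(\frac{d\min\{\ell,T(\varepsilon)\}+\ell\log(\ell/\delta)}{\varepsilon^2}\right)$$
*examples. Its output has $O(1/\varepsilon)$ ranks and the description given in Proposition 6.*

*Proof.* (Interviews) Imagine that an interview sample is drawn in advance for every agent, and paid for only when used. By uniform convergence, all of these samples are accurate to $\eta$ on all of $\mathcal L$ with probability at least $1-\delta/4$.

(Audits) Fix an agent $j$ and all samples other than her audit sample. Consider the modified run in which $j$ is never selected in step 3. It produces at most $\ell$ lotteries $P'$, none of which depends on her audit sample. By McDiarmid's inequality, that sample estimates her satisfaction with all of them within $\eta$, except with probability $\delta/(4\ell)$. The real run produces the same lotteries until $j$ is selected, and after that her audit sample is never used. So all audit estimates in the real run are accurate with probability at least $1-\delta/4$.

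(Conclusion) When all estimates are accurate, Propositions 7 and 5 give $I_{O_i}(P')\ge\mathrm{OPT}-12\eta$ for every agent. Proposition 6 then gives $s_i(\tilde q)\ge\mathrm{OPT}-15\eta$ for every agent, except with probability $\delta/4$. To make the bound on examples unconditional, stop with an arbitrary constant ranking if step 2 would be executed more than $T(\varepsilon)$ times. □

Theorems 1 and 3 reveal two regimes. For $12\le\ell\le2^{c_0/\varepsilon}$ and $d\ge60\log\ell$, the worst-case cost at constant confidence is $\Theta(d\ell/\varepsilon^2)$. In this range, sampling all agents equally, as in [12], is optimal up to a constant factor. Once $\ell$ exceeds $T(\varepsilon)$, the part of the upper bound that depends on the language stops growing. A lottery over the models of Theorem 1 can be learned from $O((d+\ell\log\ell)/\varepsilon^2)$ examples [11], so the exponential factor comes from asking for a single order.

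The algorithm also matches Theorem 2, up to logarithmic factors in the exponent.

**Theorem 4.** *Assume (3) with $\delta=1/2$. Then every profile has a solution of Problem 2 with at most $T(\varepsilon)$ members. In particular, if every set of at most $T(\varepsilon)$ agents has a ranking that gives each of them satisfaction at least $s$, then one ranking gives all agents at least $s-\varepsilon$.*

*Proof.* Run the algorithm with $\mathcal L$ the set of all rankings and with exact values in place of estimates. The target is lowered only when it exceeds the value of the current committee, and that value cannot rise as the committee grows. Hence $v\ge\operatorname{val}(S)-\eta$ at termination. By Propositions 7, 5 and 6, some ranking gives every agent at least $v-13\eta\ge\operatorname{val}(S)-\varepsilon$. □

If the agents hold total orders, breaking ties in the output harms no one. Theorem 4 then also holds for total orders, where it is a statement about the Kendall tau center.

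We give two extensions. The first removes the need to know $D$.

**Proposition 8.** *If $D$ satisfies (3) but is unknown, Theorem 3 holds with $O\big(\varepsilon^{-2}((d+1/\varepsilon)\log(d/\varepsilon)+\log(\ell/\delta))\big)$ additional examples.*

*Proof.* Use the additional examples only to obtain an even number $n$ of alternatives, and let $D'$ be their empirical distribution. For each agent $i$, consider the events
$$O_i(x,y)=h(x,y)\qquad\text{and}\qquad O_i(x,y)=\operatorname{cmp}(q(x),q'(y)),$$
where $h\in\mathcal L$ and each of $q,q':\Omega\to R$ is monotone with respect to some member of $\mathcal L$. By Sauer's lemma, $\mathcal L$ induces at most $(n^2+1)^d$ rankings on any $n$ alternatives, and each has at most $(n+1)^m$ monotone maps. These events therefore have $n^{O(d+m)}$ patterns on any $n/2$ pairs.

Up to an error of $1/n$, a probability under $D'\times D'$ is the average, over perfect matchings of the sample, of a frequency among $n/2$ independent pairs (see [9]). By convexity and symmetrization, the largest deviation from $D\times D$ over the events of agent $i$ has expectation $O(\sqrt{(d+m)\log n/n})$. One alternative changes it by at most $2/n$. With probability $1-\delta/4$, all deviations for all agents are thus at most $\eta/2$.

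Run steps 1–3 with $D'$ in place of $D$. Extend each $q_h$ to $\Omega$ by the formula in Proposition 3, capped at $m-1$. Use samples accurate to $\eta/2$ under $D$, and hence to $\eta$ under $D'$. The optimum under $D'$ is at least $\mathrm{OPT}-\eta/2$. Propositions 7 and 5 and sparsification under $D'$ lose $13\eta$ from that optimum, and returning to $D$ loses another $\eta/2$. Hashing needs no knowledge of $D$ and loses $2\eta$. The total is $16\eta=\varepsilon$. □

The second extension concerns other welfare functions, which [12] lists as future work. For a nonempty compact set $\mathcal W$ of probability vectors on the agents, let $W(O)=\min_{w\in\mathcal W}\sum_iw_is_i(O)$. This covers utilitarian welfare, the mean satisfaction of the $k$ worst-off agents, and all generalized Gini welfare functions.

**Proposition 9.** *Assume (3), with $D$ known. From $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}(d+\ell\log(\ell/\delta))$ examples one can find, with probability $1-\delta$, a ranking $O$ with $W(O)\ge\max_{h\in\mathcal L}W(h)-\varepsilon$.*

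*Proof.* Treat each $w\in\mathcal W$ as a virtual agent who passes each question to a real agent drawn from $w$. Use fresh examples for every interview, with failure probability $\delta/(4T(\varepsilon))$. In every execution of step 3, take fresh audit samples from all real agents, each with failure probability $\delta/(4\ell T(\varepsilon))$. Their weighted averages audit all virtual agents at once. The proof of Proposition 7 holds with the indicator in $G$ replaced by its $w$-average. Propositions 5 and 6 apply to each real agent, and so to every weighted average. □

## 6 RELATED WORKS

The egalitarian objective on examples, the use of RPFs as joint models and the sampling scheme come from Huelsman and Truszczyński [12]. They prove that fitting the examples is NP-complete and study heuristic search for that task. Our concern is how many examples should be collected. Minimax aggregation of fully known rankings has been studied through approximation algorithms, for instance by Li and Milenkovic [14].

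The closest results are in multi-distribution learning, which began with Blum et al. [7]. Haghtalab, Jordan and Zhao [11], Peng [16] and Zhang et al. [20] obtain bounds nearly additive in $d$ and $\ell$ for randomized outputs. Zhang et al. also prove an $\Omega(d\ell/\varepsilon^2)$ lower bound for learners that must output a member of the class. Theorem 1 allows any ranking as output and uses only uniform pairs. Larsen, Montasser and Zhivotovskiy [13] derandomize classifiers when all distributions label points in the same way. The hashing step of Proposition 6 follows their use of limited independence. Their assumption excludes agents who disagree, and rounding pairs separately does not preserve transitivity. To our knowledge, the best previous general bound for a single order in our setting was $O(\ell(d+\log\ell)/\varepsilon^2)$, from uniform convergence. Alon, Moran and Moran [3] find a different cost of transitivity, in learning one order from counterexamples.

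Several of our techniques have precedents. Conditioning or reweighting a distribution to suppress correlations appears in the work of Barak, Raghavendra and Steurer [6], Barak, Kothari and Steurer [5], and Eldan [10]. Proposition 4 is a variational form of that idea. Adding violated constraints while tracking an entropy is familiar from boosting [19], and the reuse of audit samples is in the spirit of Blum and Hardt [8]. Our contribution is to couple the reweighting to the entropy of a probe, which bounds the number of constraints although the attainable satisfaction vectors do not form a convex set.

Theorem 4 is an analogue of core-sets for balls [4] and of the dimension-free Helly theorem [1]. In those convex settings the bounds are polynomial in $1/\varepsilon$, which Theorem 2 rules out for rankings. The four-cell inequality and the random keys of Section 3 draw on the theory of nontransitive dice [17, 2].

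## 7 CONCLUSION

When agents compare alternatives drawn independently from a common distribution with small point masses, a nearly optimal egalitarian order can be learned by questioning a bounded committee at length and everyone else briefly. The required size of that committee is $2^{\tilde\Theta(1/\varepsilon)}$, both for learning and for determining the egalitarian value of the group.

Some gaps remain. Our bounds differ by a factor $\log^3(1/\varepsilon)$ in the exponent and by a factor $\log\ell$ in the cost of the audits. The algorithm optimizes over lotteries on the language, and we make no claim that this can be done efficiently. It would be useful to know whether calls to a maximin solver for the committee, such as the heuristic of [12] aims to be, could replace that step. Finally, our output is built from a bounded number of models of the language but need not belong to it. We leave open which languages allow a bounded committee when it must.
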